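# A Classification of Linear Invariant Effect Measures for Mediation Analysis with Unobserved Confounding

Claude

*Autonomous unpublished manuscript*

## Abstract

The recanting district criterion determines when one measure of mediation, the natural path-specific effect, can be computed from data. When the criterion fails, analysts often switch to another measure. We determine all measures that are linear in the outcome, continuous, and invariant under recoding of the variables and changes in treatment assignment. We work with acyclic functional models that have finite state spaces, a positive observed distribution, any number of binary treatments, and any pattern of unobserved confounding. In every causal diagram these measures form a finite-dimensional space, with a basis of nested counterfactual means in which noise variables may be redrawn. We give necessary and sufficient graphical conditions for any of them to be identified, from experiments or from observational data. We then list the identified measures that vanish whenever no individual has an effect along a given set of paths. A nonzero one is identified from experiments exactly when the paths have no recanting district within a subgraph we call their hull. In particular, the class contains no nonzero identified indirect effect with this property under exposure-induced confounding.

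---

A scientist who has shown that a treatment works usually wants to know how it works. An antiretroviral regimen may affect survival through its action on the virus, through its toxicity, or through the patient's adherence. To quantify these routes, one must first define the effect along a route, and then ask whether the data determine it.

The standard definitions are the natural effects of Robins and Greenland (1992) and Pearl (2001). Their identification is well understood. Avin, Shpitser, and Pearl (2005) treated diagrams without hidden variables. Shpitser (2013) treated longitudinal treatments with hidden confounders, and showed that the only obstruction to identification from experiments is a *recanting district*. This obstruction is common. It arises as soon as toxicity affects both adherence and survival.

Much later work has therefore changed the definition. Randomized interventional effects replace a subject's mediator by a random draw (Didelez, Dawid, & Geneletti, 2006; VanderWeele, Vansteelandt, & Robins, 2014; Vansteelandt & Daniel, 2017). Gong and Zhu (2021) redraw the noise along a path. Recanting twin effects redraw the intermediate confounder (Díaz, 2024; Vo et al., 2026).

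These proposals have been assessed one at a time. Miles (2023) showed that the randomized indirect effect can be nonzero when no individual has an indirect effect. Le et al. (2026) and Levis and Bonvini (2026) showed that twin effects and natural effects can differ in sign. Such results leave open whether the next proposal will succeed. The same gap appears in Shpitser (2013), who recommends natural effects because no other reasonable definition was known to decompose the total effect for arbitrary mechanisms.

We address this gap by treating the definition itself as the unknown. We consider all measures that are linear in the outcome, continuous, and invariant under recoding and changes in treatment assignment. The models are finite and positive, with binary treatments and a single outcome. Within this setting we prove three results for every diagram.

1. The measures have an explicit finite basis (Theorem 4).
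2. A generalized recanting district criterion decides which of them are identified (Theorem 7). Both identification theorems of Shpitser (2013), for a single outcome, are special cases.
3. The identified measures that meet Miles's sharp null criterion can be listed, and a graphical test decides whether any is nonzero (Theorem 10). A stable form of the criterion singles out the natural effects (Theorem 12).

The next section fixes the setting. The three sections after it present these results with examples. Proofs are in the appendix.

## Natural Effects and Their Replacements

A causal diagram $\mathcal G$ is an acyclic directed graph with observed vertices $V$ and hidden root vertices, which we call *sources*. Each observed vertex has a *private* source that points only to it. Other sources may point to several vertices. We write $v\leftrightarrow w$ if $v$ and $w$ share a source. The *districts* of $W\subseteq V$ are the connected components of $\leftrightarrow$ on $W$. The *inputs* of $v$ are its observed parents and its sources.

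We fix treatments $A\subset V$ and a childless outcome $y\notin A$. Let $V^*$ consist of $y$ and all vertices with a directed path to $y$ inside $V\setminus A$. A *proper causal path* runs from a treatment to $y$ with all its other vertices in $V^*$.

A *model* makes the sources independent random variables with finitely many values. It gives each $v\ne y$ a finite state space, equal to $\{0,1\}$ for treatments. It gives each $v\in V$ a mechanism $f_v$ that computes $X_v$ from the inputs of $v$. The outcome $Y=X_y$ is real. A model is *positive* if every configuration of $V\setminus\{y\}$ has positive probability.

A quantity is *identified from observational data* if it agrees in any two positive models with the same observed distribution. It is *identified from experiments* if it agrees in any two positive models with the same distributions $P(\cdot\mid do(x_W))$ for all $W\subseteq V\setminus\{y\}$.

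Let $\pi$ be a set of proper causal paths. We assume throughout that $\pi$ and its complement are nonempty. Let $Y_\pi(i,j)$ be the nested counterfactual obtained by recursive substitution, with treatment level $i$ along the paths in $\pi$ and level $j$ along the others (Shpitser & Tchetgen Tchetgen, 2016). The two natural effects along $\pi$, and the total effect, are

$$
\mathrm{NE}_j=E[Y_\pi(1,j)-Y_\pi(0,j)]\quad(j=0,1),\qquad \mathrm{TE}=E[Y_\pi(1,1)-Y_\pi(0,0)].
$$

Suppose $W\subseteq V^*$ contains all non-treatment vertices of the paths in $\pi$. We say that $\pi$ has a *recanting district in $W$* if there are two proper causal paths, exactly one of them in $\pi$, that start at the same treatment, stay in $W$ afterwards, and have their second vertices in the same district of $W$. The criterion of Shpitser (2013) is the case $W=V^*$.

### Problems with the Replacements

Our running example is the diagram $\mathcal G_1$ with arrows

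$$
a\to l,\quad a\to m,\quad a\to y,\quad l\to m,\quad l\to y,\quad m\to y
$$

and only private sources. Here $l$ may be toxicity and $m$ adherence. The diagram $\mathcal G_2$ adds one source shared by $l$ and $y$.

In both diagrams, the set of paths through $m$ has a recanting district. The randomized indirect effect remains identified, because it takes the mediator from an independent subject. Miles (2023) showed, however, that it fails the following requirement.

The *sharp null* for $\pi$ states that $Y_\pi(1,j)=Y_\pi(0,j)$ almost surely for both $j$. A measure satisfies the *sharp null criterion* for $\pi$ if it vanishes in every positive model in which the sharp null holds.

## Effect Measures

To reason about all possible replacements, we need to say what counts as one. Our main requirement is that details which cannot affect the outcome should not affect the measure.

**Definition 1 (recoding).** A model $\mathcal M'$ is a *recoding* of $\mathcal M$ if there are maps $\phi_z$, from values in $\mathcal M$ to values in $\mathcal M'$, for the vertices of $V^*$ and their inputs, such that:

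- $\phi_z$ is the identity for the treatments and the outcome;
- for each source $s$, the map $\phi_s$ carries its law in $\mathcal M$ to its law in $\mathcal M'$;
- for each $v\in V^*$, we have $\phi_v(f_v(x))=f'_v(\phi(x))$ for every input $x$ whose source values have positive probability.

For example, a recoding may rename the levels of a mediator, merge levels that every downstream mechanism treats alike, or drop a feature that nothing responds to. It places no restriction on how treatment is assigned.

**Definition 2 (effect measure).** An *effect measure* is a real function $\psi$ of positive models on $\mathcal G$ with three properties.

- *Linearity.* With everything else fixed, $\psi$ is linear in $f_y$.
- *Continuity.* With state spaces and mechanisms fixed, $\psi$ is continuous in the source probabilities, over the set where the model is positive.
- *Invariance.* If $\mathcal M'$ is a recoding of $\mathcal M$, then $\psi(\mathcal M')=\psi(\mathcal M)$.

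Linearity holds for any difference of mean outcomes under manipulations that do not depend on $f_y$. The definition does not assume that $\psi$ is built from counterfactuals. It may be given only as a formula in the observed distribution.

Invariance is a substantive restriction. It excludes effects among the treated, which depend on the assignment mechanism. It also excludes measures that use a numerical scale for the mediator, such as the effect of raising it by one unit.

### A Basis for Effect Measures

**Definition 3 (scheme).** A *term* for a treatment is a level, $0$ or $1$. A term for a source $s$ is one of the formal copies $s^1,s^2,\dots$. A term for $v\in V^*$ is an expression $f_v(\cdots)$ containing one term for each input of $v$. A *scheme* is a term for $y$, considered up to renumbering the copies of each source.

To evaluate a scheme $\tau$ in a model, draw its copies independently from the laws of their sources and apply the mechanisms. We write $Y(\tau)$ for the result and $\mu_\tau=E[Y(\tau)]$.

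A scheme is determined by two things. Its *levels* assign $0$ or $1$ to each proper causal path. Its *sharing pattern* says which paths from each source to $y$ carry the same copy. Hence there are finitely many schemes.

In $\mathcal G_1$, with private sources $u_l,u_m,u_y$, the schemes are

$$
f_y\Big(i_1,\ f_l(i_2,u_l^1),\ f_m\big(i_3,f_l(i_4,u_l^k),u_m^1\big),\ u_y^1\Big),\qquad i_1,\dots,i_4\in\{0,1\},\ k\in\{1,2\}. \tag{1}
$$

Those with $k=1$ are ordinary nested counterfactuals. Randomized interventional effects and the redrawn contrasts of the twin approach use those with $k=2$.

**Theorem 4 (classification).** *A function $\psi$ of positive models is an effect measure if and only if there are constants $c_\tau$, not depending on the model, such that*

$$
\psi=\sum_\tau c_\tau\,\mu_\tau .
$$

*The constants are unique.*

Thus the effect measures on $\mathcal G_1$ form a space of dimension 32. On the simple triangle $a\to m\to y$, $a\to y$, with private sources only, the space has dimension 4 and is spanned by the means $E[Y(j,M(i))]$.

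## Effect Measures as Functions of Observed Data

The *nodes* of a scheme are its distinct subterms for vertices of $V^*$, including the whole term. If $t$ is a node for $v$, we put $t[v]=t$. For each input $z$ of $v$, we let $t[z]$ be the term that $t$ uses for $z$.

**Definition 5 (recanting district of a scheme).** Two nodes $t,t'$ are *linked* if $t[s]=t'[s]$ for some source $s$. The *districts* of a scheme are the connected components of this relation. A district is *recanting* if it contains nodes $t,t'$ with $t[z]\ne t'[z]$ for some $z$ at which both are defined. A scheme with no recanting district is *coherent*.

A district $K$ of a coherent scheme has at most one node for each vertex. We write $V(K)$ for the set of these vertices.

For $Y_\pi(1,0)$ and $Y_\pi(0,1)$, this is the original criterion. These schemes use one copy of each source, so their districts correspond to those of $V^*$. A recanting district for $\pi$ then produces two nodes in one district that disagree about a treatment. If there is none, the level on a path depends only on its treatment and the district of its second vertex. By induction each vertex then has one node, and the scheme is coherent.

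**Definition 6 (anchored set, hedge).** A set $H\supseteq B$ of observed vertices is *anchored* at $B$ if every vertex of $H\setminus B$ reaches $B$ by a directed path within $H$, and also by a bidirected path within $H$. A *hedge* for $B$ is a strictly larger set anchored at $B$.

For bidirected-connected $B$, this is the obstruction of Tian and Pearl (2002) and Shpitser and Pearl (2006).

**Theorem 7 (generalized recanting district criterion).** *Let $\psi=\sum_\tau c_\tau\mu_\tau$ be an effect measure.*

*(a) It is identified from experiments if and only if every $\tau$ with $c_\tau\neq0$ is coherent.*

*(b) It is identified from observational data if and only if every such $\tau$ is coherent and has no district $K$ for which $V(K)$ has a hedge.*

For coherent $\tau$, the identifying formula is

$$
\mu_\tau=\sum_x x_\tau\prod_K P\big(X_{V(K)}=x_K\mid do(x_{\mathrm{pa}(K)})\big). \tag{2}
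$$

Here $x$ assigns a value to each node, and $x_\tau$ is the value of the whole term. The intervention $x_{\mathrm{pa}(K)}$ sets each parent of $V(K)$ outside $V(K)$ to the level or node value that $K$ uses for it.

Shpitser and Pearl (2008) and Correa, Lee, and Bareinboim (2021) give complete algorithms for a single counterfactual probability, in which no noise is redrawn. Theorem 7 allows arbitrary redrawing. It also shows that unidentified schemes never cancel to give an identified contrast.

In $\mathcal G_1$, the scheme (1) is coherent exactly when $k=2$ or $i_2=i_4$. The identified measures therefore have dimension 24. In $\mathcal G_2$, a direct count gives 160 schemes. Of these, 36 are identified from experiments and 12 from observational data.

### Every Identified Measure Comes from Experiments

A coherent scheme describes a *yoked experiment*. Recruit one subject for each district $K$, and proceed through the variables in causal order. In subject $K$, measure the variables of $V(K)$ without disturbing them. Set each of their outside parents either to the prescribed level or to the value measured for the corresponding node in another subject. The outcome of the subject whose district contains the whole term has the law of $Y(\tau)$.

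**Corollary 8 (realizability).** *An effect measure is identified from experiments if and only if it is a linear combination of mean outcomes of yoked experiments. If also $\min f_y\le\psi\le\max f_y$ in every positive model, the combination is convex. In that case $\psi$ is the mean outcome of one yoked experiment chosen at random.*

## Effect Measures That Satisfy the Sharp Null Criterion

We can now examine all identified effect measures at once.

**Definition 9 (hull, hull contrast).** Let $B$ be the set of non-treatment vertices on paths in $\pi$. The *hull* $C$ of $\pi$ is the largest subset of $V^*$ anchored at $B$.

Choose a level $j$, and a term $t_z$ for each parent $z\in V^*\setminus C$ of $C$. For $i=0,1$, form $\tau_i$ by recursive substitution through $C$. Use copy 1 of each source, level $i$ along $\pi$, level $j$ along other paths, and the term $t_z$ whenever $z$ is reached. The difference $\mu_{\tau_1}-\mu_{\tau_0}$ is a *hull contrast*.

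A hull contrast is a natural effect computed inside the hull, with the outside variables held at common random values. To find the hull, start from $V^*$. Repeatedly delete districts that miss $B$, and vertices with no remaining directed path to $y$. Neither step removes a vertex of an anchored subset, and the final set is anchored. The construction resembles the reachable closure of Shpitser, Evans, and Richardson (2018).

**Theorem 10 (hull criterion).** *Let $C$ be the hull of $\pi$.*

*(a) An effect measure identified from experiments satisfies the sharp null criterion for $\pi$ if and only if it is a linear combination of hull contrasts whose two schemes are coherent.*

*(b) A nonzero such measure exists if and only if $\pi$ has no recanting district in $C$. When one exists and $\mathrm{TE}$ is identified from observational data, one can be chosen that is identified from observational data as well.*

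Four cases illustrate the theorem.

- **Exposure-induced confounding.** Suppose a path in $\pi$ begins with $a\to l$, while $a\to l\to y$ is a path outside $\pi$. Both lie in the hull, so zero is the only identified effect measure satisfying the criterion. This holds in any diagram. In $\mathcal G_1$ it applies to the paths through $m$, and to the single path $a\to l\to m\to y$.
- **The corresponding direct effect.** In $\mathcal G_1$, the paths avoiding $m$ have hull $\{l,y\}$ and no recanting district there. The randomized direct effect is a hull contrast, so it satisfies the criterion.
- **The role of hidden confounding.** Take the diagram with paths $a\to m\to y$ and $a\to m\to l\to y$, and let $\pi$ contain only the first. The natural effects are not identified. The hull is $\{m,y\}$, so a replacement satisfying the criterion exists. Adding $l\leftrightarrow y$ brings $l$ into the hull and rules out every nonzero replacement.
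- **A full hull.** If $C=V^*$, the only hull contrasts are $\mathrm{NE}_0$ and $\mathrm{NE}_1$. This is the case in the longitudinal adherence example of Shpitser (2013).

### The Total Effect Decomposition Property

**Corollary 11 (decomposition).** *The total effect is a sum of two effect measures identified from experiments, one satisfying the sharp null criterion for $\pi$ and the other for its complement, if and only if $\pi$ has no recanting district in $V^*$. For observational data, the condition is the same together with identification of $\mathrm{TE}$.*

Thus no change of effect measure yields such a decomposition where the natural one is unidentified.

One may also ask that a measure be small when very few individuals are affected. Call $\psi$ *stable* for $\pi$ if $\psi\to0$ along every sequence of positive models with $|f_y|\le 1$ in which $P(Y_\pi(1,j)\ne Y_\pi(0,j))\to0$ for both $j$.

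**Theorem 12 (uniqueness of natural effects).** *An effect measure $\psi$, identified or not, is stable for $\pi$ if and only if $\psi=\alpha_0\mathrm{NE}_0+\alpha_1\mathrm{NE}_1$ for constants $\alpha_0,\alpha_1$. In that case, $\mathrm{TE}-\psi$ is stable for the complement of $\pi$ if and only if $\alpha_0+\alpha_1=1$.*

## Conclusions

Under linearity, continuity and invariance, every measure of effect is a linear combination of means obtained by choosing treatment levels along paths and redrawing noise. Graphical tests decide which combinations are identified, and which of those respect the absence of individual effects. When a recanting district lies in the hull, no further definition in this class can do both unless it is zero.

The analyst then has to give something up. One option is to assume more about the mechanisms. Another is to accept a weaker null criterion. A third is to report a nonlinear quantity, such as the bounds of Levis and Bonvini (2026). Our results do not classify nonlinear measures, measures that use a scale for the mediator, or measures on continuous state spaces.

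## Appendix

### Overview

We first prove Theorem 4. We then prove soundness and completeness for Theorem 7, followed by Theorem 10 and the remaining results.

Several ideas come from elsewhere. The symmetry argument for Theorem 4 follows Chentsov (1982) and its extension to tensors indexed by set partitions (Ay et al., 2017). Recodings are a form of causal abstraction (Beckers & Halpern, 2019). Schemes are related to the inflations of Wolfe, Spekkens, and Fritz (2019), and non-recanting districts to their injectable sets. The parity constructions adapt those of Shpitser and Pearl (2006) and Shpitser (2013).

### A Note on Notation

A *position* is a directed path to $y$ inside $V^*$, possibly the trivial path at $y$. Following a position backwards from $y$ selects a node of any scheme. A function of the inputs of a vertex can therefore be evaluated at any position that starts at that vertex.

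We describe models by listing the coordinates that vertices record. Unless stated otherwise, treatments are independent fair coins, and a vertex that records nothing is constant. A *fresh* variable is a new independent component of a source. Bits are added modulo 2.

We use three constructions.

**Relays.** A *noise* variable, modulo 2 or 3, is $0$ with probability $1/2$ and uniform otherwise. To *relay* a value along a position, let each vertex on it other than $y$ record the incoming value plus fresh private noise. In any scheme, $y$ receives the value at that position plus a sum $n$ of independent noises. The unique most likely value of $n$ is $0$. Modulo 2, we have $E[(-1)^n]>0$. Adding relays preserves positivity.

**Parity forests.** Let $H$ be anchored at $B$. For each $v\in H\setminus B$, choose a child $\mathrm{ch}(v)\in H$ at smaller directed distance from $B$. Also choose a bidirected edge from $v$ to a vertex of $H$ at smaller bidirected distance from $B$. Distances are taken within $H$. For each chosen edge $e$, put a fresh fair bit $\xi_e$ in a source shared by its endpoints. For $v\in H$, define

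$$
\beta_v=\sum_{w\in H\setminus B:\ \mathrm{ch}(w)=v}\beta_w+\sum_{e\ni v}\xi_e . \tag{3}
$$

Only the vertices of $H\setminus B$ record $\beta_v$. The map from $\xi$ to $(\sum_{e\ni v}\xi_e)_{v\in H\setminus B}$ is triangular with unit diagonal, so the recorded bits are uniform. This remains true if terms independent of $\xi$ are added to (3). Repeated substitution gives

$$
\sum_{v\in B}\beta_v=\sum_{v\in H}\sum_{e\ni v}\xi_e . \tag{4}
$$

Each $\xi_e$ occurs twice on the right. The sum therefore vanishes when only one copy of each source is used.

**Products.** The model $\mathcal M\times\mathcal N$ runs $\mathcal M$ and $\mathcal N$ side by side with independent sources. Treatments are assigned as in $\mathcal M$ and read by both halves. The outcome is the product of the two outcomes. Then

$$
\mu_\tau(\mathcal M\times\mathcal N)=\mu_\tau(\mathcal M)\,\mu_\tau(\mathcal N). \tag{5}
$$

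Given the first half, the second behaves as $\mathcal N$ with its treatments set by intervention. So a product of positive models is positive. For the same reason, if $\mathcal M_0$ and $\mathcal M_1$ have the same observed distribution, so do $\mathcal M_0\times\mathcal N$ and $\mathcal M_1\times\mathcal N$. The same holds for interventional distributions.

### The Classification Proof

Each $\mu_\tau$ is linear in $f_y$ and polynomial in the source probabilities. By induction over nodes, a recoding carries the value of each node to its value in the recoded model. So each $\mu_\tau$ is an effect measure.

Conversely, let $\psi$ be an effect measure.

*Step 1: models that record their inputs.* Give each source $s$ that points into $V^*$ a finite set $\Omega_s$ and a law $\lambda_s$ of full support. For a treatment $a$, let $\Omega_a=\{0,1\}$ and let $\lambda_a$ be uniform. For $v\in V^*$, define recursively

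$$
\Omega_v=\prod_{z}\Omega_z,\qquad \lambda_v=\bigotimes_z\lambda_z ,
$$

where $z$ ranges over the inputs of $v$.

For $0<\varepsilon<1$ and $g:\Omega_y\to\mathbb R$, define a model $\mathcal F_\varepsilon(\lambda,g)$. The private source of each $v\in V^*\setminus\{y\}$ gets two extra components: a switch that is on with probability $\varepsilon$, and a draw $W_v\sim\lambda_v$. If the switch is off, $v$ records the tuple of its inputs, omitting these extra components. If it is on, $v$ records $W_v$. The outcome is $g$ applied to the inputs of $y$. The switches make this model positive.

Fix $\varepsilon$. By linearity, there is a signed measure $\nu_\lambda$ on $\Omega_y$ with

$$
\psi(\mathcal F_\varepsilon(\lambda,g))=\int g\,d\nu_\lambda .
$$

Suppose maps $h_s$ carry each $\lambda_s$ to $\lambda'_s$. They induce maps $h_v$ that carry $\lambda_v$ to $\lambda'_v$. These maps make $\mathcal F_\varepsilon(\lambda',g)$ a recoding of $\mathcal F_\varepsilon(\lambda,g\circ h_y)$. Invariance gives

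$$
(h_y)_*\nu_\lambda=\nu_{\lambda'} . \tag{6}
$$

For a scheme $\tau$, let $\omega^\lambda_\tau$ be the law on $\Omega_y$ obtained by replacing the copies in $\tau$ by independent draws. These laws also satisfy (6).

*Step 2: symmetry.* Let every $\lambda_s$ be uniform on $\{1,\dots,N\}$, with $N$ at least the number of paths from any source to $y$. Then $\Omega_y$ is the set of terms for $y$ with copy numbers at most $N$. Its orbits under separate permutations of each source's values are exactly the schemes. By (6), $\nu_\lambda$ is invariant under these permutations.

The law $\omega^\lambda_\tau$ is invariant too. It puts positive mass on the orbit $\tau$, and its remaining mass on orbits with fewer distinct copies. By triangularity, these laws are a basis of the invariant signed measures. So there are unique coefficients with

$$
\nu_\lambda=\sum_\tau c_\tau(\varepsilon)\,\omega^\lambda_\tau . \tag{7}
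$$

The uniform law on $NN'$ points maps onto the uniform laws on $N$ and on $N'$ points. By (6) and uniqueness, the coefficients do not depend on $N$.

Every family $\lambda$ of rational laws is the image of uniform laws for a suitable $N$. Hence (6) extends (7) to rational $\lambda$. Continuity extends it to every $\lambda$ of full support.

*Step 3: arbitrary positive models.* Let $\mathcal M$ be positive. By invariance we may delete source values of probability zero. Let $\lambda$ be the resulting source laws. Let $\mathrm{ev}_v$ evaluate an element of $\Omega_v$ using the mechanisms of $\mathcal M$.

Form $\mathcal M_\varepsilon$ by adding the same switches and draws to $\mathcal M$, with $X_v=\mathrm{ev}_v(W_v)$ when the switch of $v$ is on. This model is positive. The maps $\mathrm{ev}_v$ make it a recoding of $\mathcal F_\varepsilon(\lambda,\mathrm{ev}_y)$. Therefore

$$
\psi(\mathcal M_\varepsilon)=\sum_\tau c_\tau(\varepsilon)\int \mathrm{ev}_y\,d\omega_\tau^\lambda=\sum_\tau c_\tau(\varepsilon)\,\mu_\tau(\mathcal M).
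$$

At $\varepsilon=0$ the model $\mathcal M_\varepsilon$ is still positive, and $\mathcal M$ is a recoding of it. By continuity, the left side tends to $\psi(\mathcal M)$ as $\varepsilon\to 0$.

So $\psi$ is a pointwise limit of functions in the span of the finitely many $\mu_\tau$. A finite-dimensional space of functions is closed under pointwise limits. Hence $\psi=\sum_\tau c_\tau\mu_\tau$.

*Step 4: uniqueness.* Let $\lambda^N$ be the uniform laws of Step 2, and let $1_\tau$ be the indicator of the orbit $\tau$. As $\varepsilon\to0$, the mean $\mu_{\tau'}(\mathcal F_\varepsilon(\lambda^N,1_\tau))$ tends to the mass that $\omega^{\lambda^N}_{\tau'}$ puts on that orbit. As $N\to\infty$, distinct copies receive distinct values with probability tending to one. The mass thus tends to $1$ if $\tau'=\tau$, and to $0$ otherwise. Consequently

$$
c_\tau=\lim_{N\to\infty}\lim_{\varepsilon\to0}\psi\big(\mathcal F_\varepsilon(\lambda^N,1_\tau)\big). \tag{8}
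$$

This proves Theorem 4. ∎

### The Soundness Proof

Let $\tau$ be coherent. Its nodes take the values $x$ exactly when each node's equation holds with those values substituted. Different districts use disjoint sets of source copies, so the probability of this event factors over districts.

Within a district $K$, each vertex has one value and each source has one copy. The equations of $K$ are therefore those for $X_{V(K)}=x_K$ in one subject under $do(x_{\mathrm{pa}(K)})$. This proves (2), and sufficiency in Theorem 7(a). It also shows that the yoked experiment reproduces the law of $Y(\tau)$.

For (b) we use the following result of Tian and Pearl (2002); see also Shpitser and Pearl (2006). If $D$ is bidirected-connected and has no hedge, then $P(x_D\mid do(x_{\mathrm{pa}(D)\setminus D}))$ is a function of the observed distribution. With $y$ last in the causal order, their algorithm divides only by quantities that do not involve the value of $y$, so our positivity condition suffices. Each $V(K)$ is bidirected-connected. Applying the result to the factors of (2) proves sufficiency in (b). ∎

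### The Completeness Proof

**Lemma 13.** *If $\tau$ has a recanting district, then $\mu_\tau$ is not identified from experiments.*

*Proof.* Fix a term representing $\tau$, with copy numbers at most $N$. Let $K$ be a recanting district, and fix $t_0\in K$. Choose a spanning tree of links on $K$. For each tree edge $e$, put a fresh fair bit $\eta_e$ in a source whose copy links the endpoints of $e$. Give every source an independent uniform *label* in $\{1,\dots,N\}$. The label of a treatment is its value.

We define a model for each $\theta\in\{0,1\}$. Each $v\in V^*$ computes its label as the tuple of the labels of its inputs. This label is a term for $v$. The vertex also computes a *share*. If its label is a node $t\in K$, the share is

$$
\sum_{e\ni t}\eta_e+\theta\,1\{t=t_0\}.
$$

Otherwise the share is $0$. Each vertex of $V^*\setminus\{y\}$ records its label, its share, and the states of its parents. Thus $y$ can read the share at every position.

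Fix one position for each $t\in K$. If the label of $y$ is the fixed term $\tau$, let $Y$ be $-1$ raised to the sum of the shares at these positions. Otherwise let $Y=0$.

*The two models agree under every intervention.* Fix an intervention, and condition on the source labels and the treatment values. All labels are then fixed and do not depend on $\theta$. Let $J$ be the set of nodes of $K$ that occur as labels of vertices not intervened on.

If $t\in J$ and $t[z]$ is defined, then $t[z]$ is the current label of $z$. So any two nodes of $J$ agree wherever both are defined. Since $K$ is recanting, $J\ne K$.

Root the tree at a node outside $J$. Each node of $J$ then has its own edge towards the root. By triangularity, the shares of the nodes in $J$ are independent fair bits for either $\theta$. All observed variables are the same functions of these shares in both models.

*The two models disagree on $\mu_\tau$.* When $\tau$ is evaluated, the label of $y$ equals $\tau$ exactly when every copy $s^k$ has label $k$. This event has some probability $\delta>0$. On it, every node has itself as its label, and each $\eta_e$ enters the sum twice from the same copy. So $\mu_\tau=(-1)^\theta\delta$.

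*Positivity.* Let each vertex of $V^*\setminus\{y\}$ independently take a uniformly random state with probability $\varepsilon$. The new models are positive. Their interventional distributions are the same mixtures of the old ones, and so still agree. For small $\varepsilon$, the two values of $\mu_\tau$ still differ. ∎

**Lemma 14.** *If $\tau$ is coherent and some $V(K)$ has a hedge, then $\mu_\tau$ is not identified from observational data.*

*Proof.* Put $D=V(K)$, and let $H$ be a hedge for $D$. Build the parity forest (3) for $H$ anchored at $D$. A treatment in $H\setminus D$ takes its recorded bit as its value.

Choose a bidirected spanning tree of $D$, with a fresh fair bit $\eta_e$ in a shared source for each of its edges. For $\theta\in\{0,1\}$, let each $v\in D$ compute

$$
\zeta_v=\sum_{e\ni v}\eta_e+\theta\beta_v .
$$

Relay $\zeta_v$ along a position of the node of $K$ for $v$. Let $Y$ be $-1$ raised to the sum of the relayed values. Both models are positive.

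In an undisturbed subject, the vector $(\beta_v)_{v\in D}$ has even parity by (4). The vector $(\sum_{e\ni v}\eta_e)_{v\in D}$ is uniform on the vectors of even parity, and is independent of $\xi$. So the law of $\zeta$ given $\xi$ does not depend on $\theta$. The observed distributions therefore agree.

Now evaluate $\tau$. The nodes of $K$ use one copy of each source, so the bits $\eta_e$ cancel. For $\theta=0$ only noise remains, and $\mu_\tau>0$.

For $\theta=1$, take an edge $e$ of the parity forest joining some $v\in D$ to a vertex outside $D$. Consider the copy of $\xi_e$ read by the node of $K$ for $v$. Any node reading this copy belongs to $K$, and $K$ has no node for the other endpoint of $e$. The copy therefore enters the exponent of $Y$ exactly once, through $\zeta_v$. Hence $\mu_\tau=0$. ∎

**Lemma 15.** *If $\sum_\tau c_\tau\mu_\tau$ is identified from either kind of data, then so is each $\mu_\tau$ with $c_\tau\ne0$.*

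*Proof.* Let $\mathcal M_0,\mathcal M_1$ be positive models with the same data. For every positive $\mathcal N$, the models $\mathcal M_0\times\mathcal N$ and $\mathcal M_1\times\mathcal N$ have the same data. By (5),

$$
\sum_\tau c_\tau\big[\mu_\tau(\mathcal M_0)-\mu_\tau(\mathcal M_1)\big]\,\mu_\tau(\mathcal N)=0 .
$$

This holds for all $\mathcal N$. By the uniqueness in Theorem 4, the coefficient of each $\mu_\tau(\mathcal N)$ is zero. ∎

The three lemmas prove necessity in both parts of Theorem 7. ∎

### The Proof of the Hull Criterion

Let $B$ and $C$ be as in Definition 9. A *null model* is a positive model in which the sharp null for $\pi$ holds.

**Lemma 16.** *Every hull contrast vanishes in every null model.*

*Proof.* Let $B\subseteq W\subseteq V^*$, and let $x$ be a configuration of $V^*\setminus W$. Define $Y_W(i,j;x)$ like $Y_\pi(i,j)$, but with the vertices outside $W$ held at $x$. Call $W$ *null* if

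$$
Y_W(1,j;x)=Y_W(0,j;x)
$$

for all $j$, all $x$, and all source values of positive probability. The set $V^*$ is null by assumption. We show that each step in the computation of the hull preserves this property.

Deleting vertices with no directed path to $y$ in $W$ does not change $Y_W$. So consider deleting a district $D$ of $W$ that misses $B$. Fix source values $u$, a level $j$, a configuration $x$ outside $W$, and values $x_D$. Solve the equations of $W\setminus D$ at $u$, with all treatments at $j$ and with $x,x_D$ fixed.

By positivity, the resulting configuration of the non-outcome variables occurs naturally at some source values $u'$ of positive probability. Let $u''$ agree with $u'$ on the sources pointing into $D$, and with $u$ elsewhere. No source points into both $D$ and $W\setminus D$. So the same configuration solves all the equations of $W$ at $u''$.

No path of $\pi$ meets $D$. Every occurrence of $v\in D$ in $Y_W(i,j;x)$ therefore has all its treatment levels equal to $j$, and takes the value $x_v$ at $u''$. It follows that

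$$
Y_W(i,j;x)(u'')=Y_{W\setminus D}(i,j;x,x_D)(u)\qquad(i=0,1).
$$

So $W\setminus D$ is null. By induction, $C$ is null. Substituting the values of the terms $t_z$ for $x$ gives $Y(\tau_1)=Y(\tau_0)$ almost surely. ∎

**Lemma 17.** *Suppose distinct coherent schemes $\tau,\tau'$ have equal means in every null model. Then $\mu_\tau-\mu_{\tau'}$ is a hull contrast up to sign, and $\pi$ has no recanting district in $C$.*

*Proof.* Write $\sigma,\sigma'$ for the levels of the two schemes.

*Step 1: the schemes differ only by switching $\pi$.* Relay a fresh fair bit from a source along two paths to $y$. Let $Y$ be $-1$ raised to the sum of the relayed values. This model ignores treatment, so it is a null model. A scheme has positive mean if the two paths carry the same copy, and mean zero otherwise. Thus $\tau$ and $\tau'$ have the same sharing pattern, and we write them with the same copies.

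Next, relay treatment values modulo 3. An outcome that depends only on the value relayed along one path $p\notin\pi$ gives a null model. So does an outcome that depends only on the difference of the values relayed along $p,p'\in\pi$. These quantities therefore have the same law under both schemes. Comparing their most likely values shows that $\sigma-\sigma'$ vanishes outside $\pi$ and is constant modulo 3 on $\pi$. Its values lie in $\{-1,0,1\}$, and $\tau\neq\tau'$. After exchanging the schemes if necessary,

$$
\sigma-\sigma'=1_\pi . \tag{9}
$$

*Step 2: a test for identities.* Let $R$ be the set of positions that are final segments of paths in $\pi$. Take any positive system of recorded variables. Suppose bits $\rho_1,\dots,\rho_d$ are computed at positions $r_1,\dots,r_d\in R$, each from the inputs of the first vertex of its position. Suppose that they do not depend on the levels along $\pi$, and that $\Gamma=\sum_k\rho_k$ vanishes in each of the four regimes $Y_\pi(i,j)$. We claim that $\Gamma=0$ almost surely in $\tau$ and in $\tau'$.

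For each $k$, relay the treatment modulo 2 along a path of $\pi$ that ends with $r_k$. At the first vertex of $r_k$, multiply the incoming value by $\rho_k$. Let $Y$ be $-1$ raised to the sum of the $d$ results. With level $i$ along $\pi$, this sum is

$$
i\,\Gamma+\sum_k(\rho_kn_k+n'_k),
$$

where $n_k$ and $n'_k$ are the noises added before and after the multiplication. In the four regimes this does not depend on $i$, so we have a null model.

By Step 1, the bits $\rho_k$ are the same in $\tau$ and $\tau'$. Hence

$$
0=\mu_{\tau'}-\mu_\tau=2\,E\Big[1\{\Gamma=1\}\,(-1)^{\sum_k(\rho_kn_k+n'_k)}\Big].
$$

The noises are independent of the $\rho_k$, so the last factor has positive conditional mean given $\rho$. Therefore $P(\Gamma=1)=0$, as claimed.

*Step 3: applying the test throughout the hull.* Build the parity forest for $C$ anchored at $B$. For $v\in B$, fix a position $r_v\in R$ that starts at $v$. For $v\in C\setminus B$, let $r_v$ be $v$ followed by $r_{\mathrm{ch}(v)}$. Put $R^+=R\cup\{r_v:v\in C\}$.

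Take $r,r'\in R^+$, and bits $\gamma,\gamma'$ read at these positions. We use three choices:

1. Both are the same fresh fair bit of a source that is an input at $r$ and at $r'$.
2. Both are the same fresh fair bit of the private source of a vertex $z\in V^*\setminus\{y\}$, which $z$ records exactly. At each position, $z$ is either the first vertex or one of its parents.
3. Both are treatment values, and the two paths formed by prefixing these treatments to $r$ and $r'$ lie outside $\pi$.

In each case $\gamma=\gamma'$ in the four regimes $Y_\pi(i,j)$.

Let the list $\rho$ contain $\beta_v$ at $r_v$ for every $v\in B$. If $r\in R$, append $\gamma$ to the list. Otherwise $r=r_v$ with $v\in C\setminus B$, and we add $\gamma$ to the right side of (3) for this $v$. Treat $\gamma'$ in the same way. The recorded variables have a positive law. No path of $\pi$ meets $C\setminus B$, so the list does not depend on the levels along $\pi$. As in (4),

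$$
\Gamma=\gamma+\gamma'+\sum_{v\in C}\sum_{e\ni v}(\xi_e\text{ at }r_v).
$$

This vanishes in the four regimes. By Step 2, it vanishes in $\tau$ and $\tau'$. Conditioning on the independent event that all copies of $\xi$ are zero gives $\gamma=\gamma'$ almost surely in both schemes.

Let $t,t'$ be the nodes at $r,r'$ in either scheme. Choice 1 shows that $t[s]=t'[s]$ for every common source $s$. Choice 2 shows that $t[z]$ and $t'[z]$ use the same copy of the private source of $z$. They are then linked, and coherence gives $t[z]=t'[z]$. Choice 3 shows that all the paths it covers carry one common level, which we call $j$. If it covers no paths, take $j=0$.

*Step 4: the form of the schemes.* By Step 3, each $v\in C$ has a single node $t_v$ at the positions of $R^+$ that start at $v$. Moreover, $t_w[v]=t_v$ for every arrow $v\to w$ in $C$. By induction on length, every position inside $C$ that starts at $v$ selects $t_v$.

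The nodes $t_v$ use one copy of each source, which we renumber as copy 1. They use one term $t_z$ for each parent $z\in V^*\setminus C$. This term is the same in $\tau$ and $\tau'$, because no path of $\pi$ meets $z$.

A proper causal path that begins with $a\to v$ and stays in $C$ has level $t_v[a]$. So does the path formed by $a$ and $r_v$. This holds in both schemes, so by (9) either both paths are in $\pi$ or neither is. In the second case their level is $j$. Hence $\tau$ and $\tau'$ are the schemes $\tau_1$ and $\tau_0$ of a hull contrast.

Finally, take two paths from a treatment $a$ that stay in $C$, with second vertices $v,w$ in one district of $C$. Then $t_v$ and $t_w$ lie in one district of the scheme. Coherence gives $t_v[a]=t_w[a]$ in both schemes. By (9), either both paths are in $\pi$ or neither is. So $\pi$ has no recanting district in $C$. ∎

*Proof of Theorem 10.* Sufficiency in (a) is Lemma 16.

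For necessity, note that null models are closed under products and include a model with $Y\equiv1$. By (5), the restrictions of the $\mu_\tau$ to null models are nonzero multiplicative functions. Distinct such functions $\chi_k$ are linearly independent, by Dedekind's argument. Indeed, take a shortest nontrivial relation $\sum_kd_k\chi_k=0$, and a model $\mathcal N$ with $\chi_1(\mathcal N)\ne\chi_2(\mathcal N)$. Evaluating at products with $\mathcal N$ gives the shorter nontrivial relation

$$
\sum_kd_k\big(\chi_k(\mathcal N)-\chi_1(\mathcal N)\big)\chi_k=0 .
$$

Now let $\psi$ be identified from experiments and vanish on null models. By Theorem 7, it involves only coherent schemes. Group these schemes by the restriction of their means to null models. By the independence just shown, the coefficients in each group sum to zero. So $\psi$ is a combination of differences to which Lemma 17 applies. This proves (a), and necessity in (b).

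For sufficiency in (b), suppose $\pi$ has no recanting district in $C$. Take $j=0$, and build every $t_z$ with level $0$ and copy 2 throughout. The nodes that use copy 2 agree with one another. Among the nodes that use copy 1, the level on a path depends only on its treatment and the district of its second vertex. So each vertex of $C$ has one such node, and these nodes agree within each district. Both schemes are therefore coherent. They are distinct, so their contrast is nonzero by Theorem 4.

Suppose further that $\mathrm{TE}$ is identified from observational data. By Theorem 7, no district of $V^*$ has a hedge. This property survives the deletion of whole districts. It also passes from a set $W$ to any subset $W'$ that is closed under taking parents in $W$.

To check the last statement, let $H$ be anchored at a district $D'$ of $W'$, and let $D\supseteq D'$ be a district of $W$. Then $H\cup D$ is anchored at $D$, so $H\subseteq D$. The directed paths in $H$ now give $H\subseteq W'$, and the bidirected paths give $H=D'$.

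The hull arises from $V^*$ by these two operations. So does the set of vertices that have a node using copy 2. Hence no district of our two schemes has a hedge, and Theorem 7(b) applies. ∎

### Remaining Proofs

*Proof of Corollary 8.* The first statement follows from Theorem 7(a) and the soundness proof. If $\min f_y\le\psi\le\max f_y$, then (8) gives $c_\tau\ge0$. Taking $Y\equiv1$ gives $\sum_\tau c_\tau=1$. ∎

*Proof of Corollary 11.* If $\pi$ has no recanting district in $V^*$, use $\mathrm{NE}_0$ and $\mathrm{TE}-\mathrm{NE}_0$. Each satisfies its sharp null criterion. By Theorem 7, both are identified from experiments, and from observational data whenever $\mathrm{TE}$ is.

Conversely, suppose a decomposition exists. By Theorem 10, $\mathrm{TE}$ is a combination of differences of coherent schemes. The two schemes in each difference are related by switching the levels on $\pi$ or on its complement. By uniqueness of the coefficients, some difference involves the scheme $Y_\pi(1,1)$. Its partner is $Y_\pi(0,1)$ or $Y_\pi(1,0)$, which must therefore be coherent. So $\pi$ has no recanting district in $V^*$. If both parts are identified from observational data, so is their sum. ∎

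*Proof of Theorem 12.* When $|f_y|\le1$, we have $|\mathrm{NE}_j|\le2P(Y_\pi(1,j)\ne Y_\pi(0,j))$. So combinations of natural effects are stable.

Conversely, let $\psi$ be stable, and write $\tau_{ij}$ for the scheme of $Y_\pi(i,j)$. Let $\tau$ be any other scheme. In $\mathcal F_\varepsilon(\lambda^N,1_\tau)$, all four variables $Y_\pi(i,j)$ vanish unless a switch is on. By stability, the inner limit in (8) is zero, so $c_\tau=0$.

Next use the outcome function $1_{\tau_{1j}}+1_{\tau_{0j}}$. The equalities of the sharp null again hold unless a switch is on. So $c_{\tau_{1j}}+c_{\tau_{0j}}=0$ for each $j$, and $\psi=\alpha_0\mathrm{NE}_0+\alpha_1\mathrm{NE}_1$.

Finally,

$$
\mathrm{TE}-\psi=(1-\alpha_1)\mu_{\tau_{11}}-\alpha_0\mu_{\tau_{10}}+\alpha_1\mu_{\tau_{01}}-(1-\alpha_0)\mu_{\tau_{00}} .
$$

By the first part, this is stable for the complement of $\pi$ exactly when it is a combination of $\mu_{\tau_{11}}-\mu_{\tau_{10}}$ and $\mu_{\tau_{01}}-\mu_{\tau_{00}}$. That holds exactly when $\alpha_0+\alpha_1=1$. ∎
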